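# A NEARLY TIGHT GRAPH BOUND ON THE BEST-ITERATE ERROR OF THE MARKOV INCREMENTAL SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fixed-stepsize Markov incremental subgradient method of Johansson, Rabi, and Johansson on a network of $N$ nodes. Known bounds on the limit inferior of its error involve recurrence or mixing times of the Markov chain. For problems with bounded subgradients whose level sets lie within bounded distance of the optimal set, we prove an almost sure bound that depends only on which transitions are possible. It is never larger than the original bound, and on rings and tori it improves on the mixing time bounds by a power of $N$. The bound is optimal within a factor $O(\log N)$ on every transition graph, and within a constant factor on undirected planar graphs. For the Markov chain itself the result is asymptotic. For a precomputed neighbor-to-neighbor walk, it holds with the original bound on the expected number of iterations.

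**Key words.** convex programming, subgradient optimization, distributed optimization, Markov chain, multicommodity flow

**AMS subject classifications.** 65K05, 90C25, 60J10

## 1. Introduction

This paper concerns the convex program

$$\text{minimize } f(x)=\sum_{v=1}^N f_v(x)\quad\text{subject to } x\in\mathcal X, \tag{1.1}$$

where $f_v:\mathbb R^n\to\mathbb R$ is known only to node $v$ of a network. We write $f^*$ for the optimal value and $\mathcal X^*$ for the optimal set. In an incremental subgradient method, an estimate travels from node to node, and its current holder takes a subgradient step for its own function.

Nedić and Bertsekas [16] analyzed the cyclic order and independent uniform sampling. Johansson, Rabi, and Johansson [9] let the estimate follow a Markov chain, so that only neighbors communicate. This is the *Markov incremental subgradient method* (MISM). For stepsize $\alpha$, subgradients bounded by $C$, and finite $f^*$, their main theorem gives, with probability 1,

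$$\liminf_{l\to\infty}f(x_l)\le f^*+\frac{\alpha C^2K}{2},\qquad K=\max_i\mathbb E[R_i^2], \tag{1.2}$$

where $R_i$ is the recurrence time of node $i$. If $\mathcal X^*$ is non-empty, it also shows that this level is reached to within $\delta$ in expected time at most $N\operatorname{dist}_{\mathcal X^*}(x_0)^2/(2\alpha\delta)$.

Ram, Nedić, and Veeravalli [18] extended the method to time-varying chains and noisy subgradients. For compact $\mathcal X$, the analysis of Duchi, Agarwal, Johansson, and Jordan [6] replaces $K$ by $Nt_{\rm mix}$ up to a logarithmic factor, where $t_{\rm mix}$ is the mixing time. Later work treats non-convex problems [20], unknown mixing times [5], and smooth objectives [7]. Recent analyses use Poisson's equation [3, 17], and [3] covers periodic chains through a norm related to the fundamental matrix. In all these results, the constants depend on the transition probabilities.

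We show that this dependence is unnecessary in (1.2) when the distance to $\mathcal X^*$ is bounded on level sets, for example when $\mathcal X$ is compact. Without changing the algorithm, $K$ can then be replaced by a constant $K_{\mathcal G}\le K$ that depends only on the graph $\mathcal G$ of possible transitions. If $K_{\rm opt}$ is the smallest constant that is valid for all such problems and a given chain, we prove

$$\frac{N\Lambda}{50}\le K_{\rm opt}\le K_{\mathcal G}\le cN\Lambda\ln N. \tag{1.3}$$

Here $c$ is universal, and $\Lambda$ is a measure of the bottlenecks of $\mathcal G$ that is at most the inverse conductance. The logarithm can be dropped for undirected graphs that exclude a fixed minor, and it is necessary for some directed graphs.

The idea is that the chain imitates every finite walk in $\mathcal G$ from time to time, so it inherits the best-iterate accuracy of a well-designed walk. The wait may be very long, and we do not improve the finite-horizon bounds of [3, 6] for the chain itself. The walks we design are close to the lifted chains that Chen, Lovász, and Pak [4] built from multicommodity flows, and that Jung, Shah, and Shin [10] used for averaging. The main contributions here are the transfer to the unmodified MISM and the matching lower bounds, which hold along every walk.

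Section 2 states the algorithm and defines $K_{\mathcal G}$ and $\Lambda$. Section 3 proves the upper and lower bounds, Section 4 compares them with earlier bounds, and Section 5 concludes.

## 2. Algorithm

Let $MC$ be a Markov chain on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with transition matrix $P$. Its *transition graph* is the directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal E=\{(i,j):P_{ij}>0\}$, loops included. All norms are Euclidean.

**ASSUMPTION 1.** *i) Each $f_v$ is convex, and $\mathcal X$ is non-empty, closed, and convex. ii) $P$ is irreducible and doubly stochastic. iii) Every subgradient of every $f_v$ at a point of $\mathcal X$ has norm at most $C$.*

**ASSUMPTION 2.** *The set $\mathcal X^*$ is non-empty, and $\operatorname{dist}_{\mathcal X^*}$ is bounded on $\{x\in\mathcal X: f(x)\le M\}$ for every $M$.*

*Remark:* Assumption 1 is that of [9] without aperiodicity. Assumption 2 is an additional restriction. It holds if $\mathcal X^*$ is non-empty and bounded, since all level sets are then bounded. By Hoffman's error bound [8], it also holds if $\mathcal X$ is a polyhedron, the $f_v$ are piecewise linear, and $f^*$ is finite.

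Fix a selection $g_v(x)\in\partial f_v(x)$, a stepsize $\alpha>0$, and $x_0\in\mathcal X$. With $\mathcal P_{\mathcal X}$ denoting projection, a sequence of nodes $w_0,w_1,\dots$ generates

$$x_{l+1}=\mathcal P_{\mathcal X}\{x_l-\alpha g_{w_l}(x_l)\}. \tag{2.1}$$

The MISM is the case where $w_l$ is the state of $MC$, started at a given node.

### 2.1. Routings for Distributed Execution

A walk $\gamma=(\gamma(0),\dots,\gamma(\ell))$ in $\mathcal G$ has length $|\gamma|=\ell\ge0$. Its *departures* from $v$ are the indices $s<\ell$ with $\gamma(s)=v$. A *routing* is a random finite walk $\gamma$ in $\mathcal G$ with $0<\mathbb E|\gamma|^2<\infty$ such that

* its first and last nodes are independent and have a common law $\mu$;
* the expected number of departures from each node is $\bar\ell/N$, where $\bar\ell=\mathbb E|\gamma|$.

Draw $J_0,J_1,\dots$ independently from $\mu$. Given these nodes, draw independent *legs* $\gamma_k$, where $\gamma_k$ has the law of $\gamma$ conditioned to go from $J_k$ to $J_{k+1}$. Their concatenation is the *routed walk*. With $\ell_k=|\gamma_k|$, the *cost* of the routing is

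$$K'=\frac{N\,\mathbb E[\ell_1^2+2\ell_0\ell_1]}{\bar\ell}\le\frac{3N\,\mathbb E|\gamma|^2}{\bar\ell}. \tag{2.2}$$

We define $K_{\mathcal G}$ as the infimum of the costs of all routings in $\mathcal G$.

The excursion of $MC$ from a node back to that node is a routing, since it departs from each node once on average [13]. Its routed walk is $MC$ itself.

### 2.2. Bottlenecks of the Network

Let $\mathcal Q$ be the set of doubly stochastic matrices that vanish outside $\mathcal E$. For $Q\in\mathcal Q$, put $Q(\partial S)=\sum_{i\in S,j\notin S}Q_{ij}$. This also equals the flow into $S$. The *bottleneck index* is the value of the convex program

$$\Lambda=\min\Big\{\frac1N\sum_v\frac1{r_v}\;:\;Q\in\mathcal Q,\ r>0,\ \sum_{v\in S}r_v\le Q(\partial S)\text{ for }0<|S|\le \tfrac N2\Big\}. \tag{2.3}$$

Singletons give $r_v\le1$, so the minimum is attained and $\Lambda\ge1$. Taking $r$ constant gives $\Lambda\le1/\Phi$, where $\Phi=\min_{0<|S|\le N/2}P(\partial S)/|S|$ is the conductance.

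## 3. Convergence Analysis

### 3.1. Technical Preliminaries

We need four lemmas. The first analyzes (2.1) along a routed walk. It combines the stopping argument of [9, 16] with a comparison to a delayed iterate, as in [6, 18].

**LEMMA 1.** *Let Assumption 1 hold, let $\mathcal X^*\ne\emptyset$, and take a routing of cost $K'$. Drive (2.1) by an initial walk of length at most $m$, determined by $J_0$ and ending there, followed by the routed walk. For $\delta>0$, let $\tau$ be the first $l$ with $f(x_l)\le f^*+\alpha C^2K'/2+\delta$. Then*

$$\mathbb E[\tau]\le m+\frac{N}{2\alpha\delta}\Big[\big(\operatorname{dist}_{\mathcal X^*}(x_0)+\alpha Cm\big)^2+2\alpha^2C^2m\bar\ell\Big].$$

*Proof.* Let $\mathcal L$ be the level set that defines $\tau$, and assume $x_0\notin\mathcal L$. Let $y$ be the point of $\mathcal X^*$ nearest to $x_0$. Let $y_k$ be the iterate at the start of leg $k$, put $y_{-1}=x_0$, and let $\ell_{-1}\le m$ be the length of the initial walk.

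Since the projection is non-expansive, each step moves the iterate by at most $\alpha C$, and

$$\|x_{l+1}-y\|^2\le\|x_l-y\|^2-2\alpha\big(f_{w_l}(x_l)-f_{w_l}(y)\big)+\alpha^2C^2.$$

After $s$ steps of leg $k$, the iterate is within $\alpha C(\ell_{k-1}+s)$ of $y_{k-1}$. Each $f_v$ is $C$-Lipschitz on $\mathcal X$, so summation over the leg gives

$$\begin{aligned}\|y_{k+1}-y\|^2\le{}&\|y_k-y\|^2-2\alpha\sum_{s<\ell_k}\big(f_{\gamma_k(s)}(y_{k-1})-f_{\gamma_k(s)}(y)\big)\\&+\alpha^2C^2(\ell_k^2+2\ell_{k-1}\ell_k).\end{aligned} \tag{3.1}$$

Let $\mathcal F_k$ be generated by $J_0,\dots,J_k,\gamma_0,\dots,\gamma_{k-1}$, with $\mathcal F_{-1}$ trivial. Then $y_k$ is $\mathcal F_k$-measurable, and $(\gamma_{k+1},\gamma_{k+2},\dots)$ is independent of $\mathcal F_k$. Let $I_k$ be the indicator that none of $y_{-1},\dots,y_{k-1}$ lies in $\mathcal L$. It is $\mathcal F_{k-1}$-measurable and non-increasing in $k$. Hence

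$$\begin{aligned}\mathbb E\Big[I_k\sum_{s<\ell_k}\big(f_{\gamma_k(s)}(y_{k-1})-f_{\gamma_k(s)}(y)\big)\Big]&=\frac{\bar\ell}{N}\mathbb E\big[I_k(f(y_{k-1})-f^*)\big]\\&\ge\frac{\bar\ell}{N}\Big(\frac{\alpha C^2K'}2+\delta\Big)\mathbb E[I_k].\end{aligned}$$

Also $\mathbb E[I_k\ell_k^2]=\mathbb E[I_k]\mathbb E[\ell_1^2]$ and $\mathbb E[\ell_{-1}\ell_0]\le m\bar\ell$. For $k\ge1$,

$$\mathbb E[I_k\ell_{k-1}\ell_k]\le\mathbb E[I_{k-1}\ell_{k-1}\ell_k]=\mathbb E[I_{k-1}]\,\mathbb E[\ell_0\ell_1].$$

Multiply (3.1) by $I_k$, sum over $0\le k\le t$, and take expectations. The squared distances telescope. By (2.2), the last terms contribute at most $\alpha^2C^2\big(2m\bar\ell+(K'\bar\ell/N)\sum_{k\le t}\mathbb E[I_k]\big)$. Therefore

$$\frac{2\alpha\delta\bar\ell}{N}\sum_{k=0}^t\mathbb E[I_k]\le\big(\|x_0-y\|+\alpha Cm\big)^2+2\alpha^2C^2m\bar\ell.$$

Let $t\to\infty$. The claim follows from $\tau\le m+\sum_kI_k\ell_k$ and $\mathbb E[I_k\ell_k]=\bar\ell\,\mathbb E[I_k]$. ∎

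The other three lemmas construct a routing of low cost. We say that $\mathcal G$ is *$h$-minor-free* if $\mathcal E$ is symmetric and the underlying undirected graph has no complete graph on $h$ nodes as a minor. Undirected planar graphs are 5-minor-free.

Take an optimal pair $(Q,r)$ in (2.3). If $\mathcal E$ is symmetric, replace $Q$ by $(Q+Q^T)/2$, which has the same cut values. Then replace each $r_v$ by $\min\{r_v,1/\Lambda\}$. The pair remains feasible, and

$$\sum_v\frac1{r_v}\le2N\Lambda,\qquad \rho:=\sum_vr_v\le\frac N\Lambda. \tag{3.2}$$

The Cauchy–Schwarz inequality, applied to the smaller side of a cut, gives

$$Q(\partial S)\ge\frac{(N/8)^2}{2N\Lambda}=\frac N{128\Lambda}\qquad\text{if }\frac N8\le|S|\le\frac{7N}8. \tag{3.3}$$

In Lemmas 2–4, all edges belong to the support of $Q$, which is strongly connected. The next lemma is a version of the region-growing argument of Leighton and Rao [12], with exponential radii as in [2].

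**LEMMA 2.** *Let the edge lengths $b_e>0$ satisfy $\sum_eQ_eb_e\le2N$, and let $H=600\ln(2N)$. There are a node $o$ and a set $\mathcal A$ of at least $N/2$ nodes whose distances to and from $o$ are at most $H\Lambda$. If $\mathcal G$ is $h$-minor-free, this also holds with $H=c_1h$, for a universal $c_1\ge1$.*

*Proof.* It suffices to find a node whose in-ball and out-ball of radius $H\Lambda$ both have more than $3N/4$ nodes. Suppose there is none, and assign to each node a direction in which its ball has at most $3N/4$ nodes.

Start with $U=\mathcal V$. While $U$ is non-empty, take its first node $v$ and draw an independent exponential radius with mean $600\Lambda$. Remove from $U$ the ball of that radius around $v$, in the direction assigned to $v$. Distances always refer to the whole support of $Q$. For an out-ball, mark the edges from the removed part to the rest of $U$. For an in-ball, mark the edges from the rest of $U$ to the removed part.

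Consider an edge $(i,j)$ with both ends in $U$. Given that an out-ball removes $i$, it leaves $j$ with probability at most $b_{ij}/(600\Lambda)$, by memorylessness. For an in-ball, the same holds with $i$ and $j$ exchanged. The conditioning event occurs in at most one round, so the expected $Q$-weight of the marked edges is at most $N/(300\Lambda)$.

The weight thus exceeds $N/(150\Lambda)$ with probability less than $1/2$. Some radius exceeds $H\Lambda$ with probability at most $Ne^{-\ln(2N)}=1/2$. Fix an outcome in which neither event occurs. Every removed part then has at most $3N/4$ nodes.

List the out-ball parts in order of removal, followed by the in-ball parts in reverse order of removal. Every edge from an earlier to a later part of this list is marked. Some initial segment of the list has between $N/8$ and $7N/8$ nodes, which contradicts (3.3).

For the second claim we use [1, Theorem 3], which sharpens [11]. It implies the following for a universal $c_0\ge1$. Given an $h$-minor-free graph with positive edge lengths and any $\Delta>0$, there is a random partition of the nodes in which two nodes of the same part are at distance at most $\Delta$, and an edge of length $b$ joins different parts with probability at most $c_0hb/\Delta$.

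Apply this with lengths $b_{ij}+b_{ji}$ and $\Delta=513c_0h\Lambda$. Since $Q$ is symmetric, some partition cuts $Q$-weight at most $4N/(513\Lambda)<N/(128\Lambda)$. By (3.3), one part has more than $3N/4$ nodes. Take this part as $\mathcal A$, and any of its nodes as $o$. ∎

The third lemma provides paths that are short and cause little congestion. Let $\mu=r/\rho$ and $\beta=14H$, and let $n_e(\eta)$ count the uses of edge $e$ by a walk $\eta$.

**LEMMA 3.** *There is a random path $\eta$, with independent endpoints of law $\mu$, such that*

$$\rho\,\mathbb E[n_e(\eta)]\le\beta Q_e\ \text{ for all }e,\qquad\rho\,\mathbb E|\eta|^2\le\beta^2N\Lambda.$$

*Proof.* As $\eta$ ranges over random simple paths with this endpoint law, the vectors of left-hand sides form a polytope. If the claim fails, strict separation gives weights $d_e\ge0$ and $\lambda\ge0$ with

$$\rho\sum_{v,v'}\mu_v\mu_{v'}\min_{\eta:v\to v'}\big(d(\eta)+\lambda|\eta|^2\big)>\beta D+\lambda\beta^2N\Lambda, \tag{3.4}$$

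where $d(\eta)=\sum_ed_en_e(\eta)$ and $D=\sum_eQ_ed_e$. By continuity we may take all weights positive. The minimum may be taken over all walks, since erasing a cycle does not increase the objective.

Apply Lemma 2 with $b_e=1+Nd_e/D$. Any node of $\mathcal A$ is then joined to any other by a walk with at most $2H\Lambda$ edges and $d$-weight at most $2H\Lambda D/N$.

Let $\psi_v$ be the minimum of $d(\eta)+\lambda|\eta|^2$ over walks from $v$ to $\mathcal A$, and let $t_v$ be the length of a minimizer. Then $\lambda t_v^2\le\psi_v$, and each edge satisfies $\psi_i-\psi_j\le d_{ij}+\lambda(2t_j+1)$. For $\theta\ge0$, the set $\{\psi>\theta\}$ avoids $\mathcal A$, so the constraint in (2.3) applies to it. Integration over $\theta$ gives

$$\sum_vr_v\psi_v\le\sum_{i,j}Q_{ij}(\psi_i-\psi_j)_+\le D+\lambda N+2\lambda\sum_vt_v.$$

Now use $2\lambda t_v\le r_v\psi_v/2+2\lambda/r_v$, (3.2), and $\Lambda\ge1$ to obtain

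$$\sum_vr_v\psi_v\le2D+10\lambda N\Lambda.$$

Reversing the edges gives the same bound for the corresponding minima $\psi'_v$ over walks from $\mathcal A$ to $v$.

Join $v$ to $v'$ by a minimizer for $\psi_v$, a connecting walk between two nodes of $\mathcal A$, and a minimizer for $\psi'_{v'}$. This walk satisfies

$$d(\eta)+\lambda|\eta|^2\le3\psi_v+3\psi'_{v'}+2H\Lambda D/N+12\lambda H^2\Lambda^2.$$

Since $\rho\le N/\Lambda$, the left side of (3.4) is at most $(12+2H)D+(60+12H^2)\lambda N\Lambda$. This contradicts (3.4), because $H\ge1$ and $\beta=14H$. ∎

The last lemma equalizes the visits to the nodes. The auxiliary walk in its proof follows a local stopping rule in the sense of Lovász and Winkler [14].

**LEMMA 4.** *There is a routing of cost at most $504HN\Lambda$.*

*Proof.* Take $\eta$ from Lemma 3 and put $Q'_e=Q_e-(\rho/\beta)\mathbb E[n_e(\eta)]\ge0$. The endpoints of $\eta$ have the same law, so row $v$ and column $v$ of $Q'$ have the same sum $m_v\in[0,1]$. Put $k_v=r_v/\beta$.

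Let the walk $\xi$ start from $\mu$. At node $v$, it stops with probability $k_v/(m_v+k_v)$ and moves to $j$ with probability $Q'_{vj}/(m_v+k_v)$. Its expected numbers of visits $\nu_v$, including the first and last node, are the unique solution of

$$\nu_j=\mu_j+\sum_v\frac{\nu_vQ'_{vj}}{m_v+k_v}.$$

Substitution shows that $\nu_v=(\beta/\rho)(m_v+k_v)$. Thus $\xi$ ends with law $\mu$, and its expected numbers of arrivals at $v$ and departures from $v$ both equal $(\beta/\rho)m_v$.

Let $\gamma$ be $\xi$ followed by $\eta$, where $\eta$ is drawn conditionally on starting at the end of $\xi$. The last node of $\gamma$ has law $\mu$ and is independent of $\xi$. The expected number of departures of $\gamma$ from $v$ is $(\beta/\rho)\sum_jQ_{vj}=\beta/\rho$. So $\gamma$ is a routing with $\bar\ell=N\beta/\rho$.

Let $z_v$ be the expected length of $\xi$ when it starts at $v$. Then $(m_v+k_v)z_v=m_v+\sum_jQ'_{vj}z_j$. Multiply by $z_v$, sum over $v$, and use $\sum_{v,j}Q'_{vj}z_vz_j\le\sum_vm_vz_v^2$. This gives $\sum_vk_vz_v^2\le\sum_vm_vz_v$. By the Cauchy–Schwarz inequality and (3.2),

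$$\Big(\sum_vm_vz_v\Big)^2\le\sum_vk_vz_v^2\sum_v\frac{m_v^2}{k_v}\le2\beta N\Lambda\sum_vm_vz_v,$$

so $\sum_vm_vz_v\le2\beta N\Lambda$. Summing the remaining length of $\xi$ over its arrivals yields

$$\mathbb E\Big[\frac{|\xi|(|\xi|-1)}2\Big]=\frac\beta\rho\sum_vm_vz_v\le2\beta\Lambda\bar\ell.$$

Hence $\mathbb E|\xi|^2\le5\beta\Lambda\bar\ell$. Lemma 3 gives $\mathbb E|\eta|^2\le\beta\Lambda\bar\ell$, and so $\mathbb E|\gamma|^2\le12\beta\Lambda\bar\ell$. By (2.2), the cost is at most $36\beta N\Lambda=504HN\Lambda$. ∎

### 3.2. Proof of Convergence

**THEOREM 1.** *Let Assumption 1 hold, and let $\{x_l\}$ be generated by (2.1).*

*a) If $w_l$ is the state of $MC$ and Assumption 2 holds, then with probability 1*

$$\liminf_{l\to\infty}f(x_l)\le f^*+\frac{\alpha C^2K_{\mathcal G}}2.$$

*b) If $\{w_l\}$ is the routed walk of a routing of cost $K'$ and $\mathcal X^*\ne\emptyset$, then for every $\delta>0$ there is a stopping time $\tau$ with*

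$$f(x_\tau)\le f^*+\frac{\alpha C^2K'}2+\delta,\qquad\mathbb E[\tau]\le\frac N{2\alpha\delta}\operatorname{dist}_{\mathcal X^*}(x_0)^2.$$

*c) There is a universal constant $c$ such that $K_{\mathcal G}\le cN\Lambda\ln N$. If $\mathcal G$ is $h$-minor-free, then $K_{\mathcal G}\le chN\Lambda$.*

*Proof.* Part b) is Lemma 1 with $m=0$. Part c) is Lemma 4 with the two values of $H$ from Lemma 2.

For part a), let $K_0$ be the cost of the excursion routing of $MC$ at $w_0$, and put $M=f^*+\alpha C^2K_0/2+1$. By the strong Markov property, part b) applies at each return to $w_0$. Thus, with probability 1, $f(x_l)\le M$ for infinitely many $l$.

Fix $\delta>0$ and any routing, of cost $K'$. Let

$$\mathcal L=\{x\in\mathcal X:f(x)\le f^*+\alpha C^2K'/2+\delta\}.$$

Consider a node $w$ and a point $x\in\mathcal X$ with $f(x)\le M$. Apply Lemma 1 from $x$, with $m=N$ and a shortest path from $w$ to $J_0$ as the initial walk. By Assumption 2, $\mathbb E[\tau]\le T$ for an integer $T$ that does not depend on $(x,w)$.

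Some outcome therefore has $\tau\le T$. That is, some walk in $\mathcal G$ from $w$, of length at most $T$, carries $x$ into $\mathcal L$. From $w$, the chain $MC$ follows this walk with probability at least $p^T$, where $p$ is the smallest positive entry of $P$.

Let $E_k$ be the event that $x_l\in\mathcal L$ for some $l\ge k$. We have shown that, with probability 1,

$$\mathbb P\{E_k\mid w_0,\dots,w_l\}\ge p^T\quad\text{for infinitely many }l.$$

By Lévy's zero-one law, the left side converges almost surely to the indicator of $E_k$. Hence $\mathbb P\{E_k\}=1$ for every $k$, and the iterates visit $\mathcal L$ infinitely often. Letting $\delta\to0$ and $K'\to K_{\mathcal G}$ along a sequence proves a). ∎

*Remark:* In part a), the routing appears only in the proof, and the nodes need not know it. The price is the factor $p^T$, which can be exponentially small. Part b) avoids this factor, but its routing must be computed in advance from the whole graph.

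### 3.3. Sharpness of the Bound

The lower bounds hold for all walks, including those chosen with full knowledge of the functions.

**THEOREM 2.** *Let $\alpha,C>0$.*

*a) For the transition graph $\mathcal G$ of any irreducible doubly stochastic matrix, there are a problem satisfying Assumptions 1 and 2 and a point $x_0$ such that, along every walk in $\mathcal G$,*

$$f(x_l)\ge f^*+\frac{\alpha C^2N\Lambda}{100}\quad\text{for all }l\ge0.$$

*The functions are linear, $\mathcal X$ is a polyhedral cone whose dimension depends on $\mathcal G$, and the optimizer is unique.*

*b) There is a universal $c'>0$ such that, for infinitely many $N$, some directed transition graph has $\Lambda\le8$ and the following property. For each starting node, there are a problem in $\mathbb R^N$ satisfying Assumptions 1 and 2, a subgradient selection, and a point $x_0$ such that, along every walk from that node,*

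$$f(x_l)\ge f^*+c'\alpha C^2N\ln N\quad\text{for all }l\ge0.$$

*Proof.* Rescaling the variables and the function values changes $(\alpha,C)$ to any other positive pair and preserves $(f(x_l)-f^*)/(\alpha C^2)$. We may therefore choose convenient values.

*Part a).* Take $\alpha=1$ and $C=\sqrt2$. We build the problem from the dual of (2.3). Slater's condition holds with $Q=P$ and small $r$, so there are multipliers $\lambda_S\ge0$, $0<|S|\le N/2$, with

$$N\Lambda=\inf_{r>0,\,Q\in\mathcal Q}\Big\{\sum_v\frac1{r_v}+\sum_S\lambda_S\Big(\sum_{v\in S}r_v-Q(\partial S)\Big)\Big\}.$$

Define vectors $\phi_v$, with coordinates indexed by these sets, and numbers $d_{ij}$ by

$$\phi_v=\big(\sqrt{\lambda_S}\,\mathbf 1\{v\in S\}\big)_S,\qquad d_{ij}=\sum_{S:\,i\in S,\,j\notin S}\lambda_S.$$

Evaluating the infimum gives $N\Lambda=2A-B$, where

$$A=\sum_v\|\phi_v\|,\qquad B=\max_{Q\in\mathcal Q}\sum_{i,j}Q_{ij}d_{ij}.$$

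Some multiplier is positive, so $B>0$ by irreducibility. Since $(A-B)^2\ge0$, we have $A^2/B\ge N\Lambda$. Linear programming duality provides numbers $p_v,q_v$ with

$$p_i+q_j\ge d_{ij}\ \text{ for }(i,j)\in\mathcal E,\qquad\sum_v(p_v+q_v)=B. \tag{3.5}$$

Let $\omega_v=\phi_v/\|\phi_v\|$, with $\omega_v=0$ if $\phi_v=0$, and let $\bar\omega$ be their average. Each coordinate vanishes for at least half of the nodes, so the Cauchy–Schwarz inequality gives $\|\bar\omega\|^2\le1/2$. Put $u_v=\omega_v-\bar\omega$. Then $\sum_vu_v=0$, and $\|u_v\|^2\le3/2$ because $\omega_v^T\bar\omega\ge0$. Moreover,

$$A':=\sum_vu_v^T\phi_v\ge(1-2^{-1/2})A.$$

Set $s=A'/(2B)$ and $\theta_v=u_v^T\phi_v-s(p_v+q_v)$. For $\varepsilon>0$, define

$$\mathcal X=\{(a,z):z\ge0,\ 0\le a_S\le\varepsilon z\sqrt{\lambda_S}\ \text{for all }S\},\qquad f_v(a,z)=-u_v^Ta+\varepsilon\theta_vz.$$

For small $\varepsilon$, the gradients have norm at most $\sqrt2$. The sum is $f(a,z)=\varepsilon zA'/2$, so $f^*=0$ and the origin is the unique optimizer. Write $x_l=(a_l,z_l)$ and $\sigma_l=\varepsilon z_l$, and start at $x_0=(0,s/\varepsilon)$.

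As in dynamic regret bounds [21], we compare the iterate with a moving point. Let $y_v=(\phi_v,1/\varepsilon)\in\mathcal X$, so that $f_v(y_v)=-s(p_v+q_v)$. Let $i=w_l$ and $j=w_{l+1}$. Projection onto a convex cone does not decrease the inner product with a vector of the cone. Thus

$$x_{l+1}^Ty_i\ge x_l^Ty_i-f_i(y_i)=x_l^Ty_i+s(p_i+q_i).$$

The constraints defining $\mathcal X$ give $x_{l+1}^T(y_j-y_i)\ge-\sigma_{l+1}d_{ij}$. By (3.5), the quantity $W_l=x_l^Ty_{w_l}+sq_{w_l}$ therefore satisfies

$$W_{l+1}\ge W_l+(s-\sigma_{l+1})d_{ij}. \tag{3.6}$$

With $\bar q=\max_v|q_v|$ and $\bar\lambda=\sum_S\lambda_S$, we also have

$$\sigma_l\varepsilon^{-2}-s\bar q\le W_l\le\sigma_l(\varepsilon^{-2}+\bar\lambda)+s\bar q. \tag{3.7}$$

We claim that $W_l\ge s\varepsilon^{-2}-s\bar q$ for all $l$. If $\sigma_l\ge s$, as is the case for $l=0$, this follows from (3.7). Otherwise it follows from (3.6) by induction. The upper bound in (3.7) now gives

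$$f(x_l)=\frac{\sigma_lA'}2\ge\frac{A'^2}{4B}\cdot\frac{1-2\bar q\varepsilon^2}{1+\bar\lambda\varepsilon^2}.$$

Since $A'^2/(4B)\ge(1-2^{-1/2})^2N\Lambda/4>N\Lambda/50$, a small enough $\varepsilon$ proves a).

*Part b).* Take $\alpha=C=1$. By [15], for infinitely many $N$ there is a connected 6-regular graph with girth at least $\frac23\log_5N$ and second largest adjacency eigenvalue at most $2\sqrt5$. Orient it along an Euler tour, and give each directed edge probability $1/3$. This defines an irreducible doubly stochastic $P$.

By the eigenvalue bound, a set with $|S|\le N/2$ has at least $(6-2\sqrt5)|S|/2$ boundary edges. Half of them point outward. Hence $P(\partial S)\ge|S|/8$ and $\Lambda\le8$.

We store the recent history of the walk in the iterate; a related device is used in [19]. Let $m=\lfloor\frac14\log_5N\rfloor$, with $N$ so large that $m\ge1$ and $m3^{m+1}\le N/2$. A *history at $j$* is a sequence $\xi=(\xi_0,\dots,\xi_m)$ with $\xi_0=j$ and $(\xi_{s+1},\xi_s)\in\mathcal E$. The girth exceeds $2m$, so the nodes of a history are distinct. For the same reason, two histories at $j$ agree up to some index and share no other nodes.

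Let $e_v$ be the unit vectors of $\mathbb R^N$, and put $a_s=\min\{s,m+1-s\}/\sqrt{m+1}$ for $0\le s\le m+1$. Define

$$X(\xi)=\sum_{s=1}^ma_se_{\xi_s},\qquad G(\xi)=\sum_{s=0}^m(a_s-a_{s+1})e_{\xi_s}.$$

Then $\|G(\xi)\|\le1$ and $\|X(\xi)\|\ge m^{-1/2}\sum_sa_s\ge m/4$.

Let $Z_j$ be the convex hull of the origin and the points $X(\xi)$ for histories at $j$. Take $\mathcal X=\mathbb R^N$ and $f_j=\operatorname{dist}_{Z_j}$. Then $f^*=0$, and $\mathcal X^*$ is non-empty and bounded.

If two histories $\xi,\xi'$ at $j$ agree exactly up to index $t$, then

$$\begin{aligned}G(\xi)^TX(\xi')&=\sum_{s=0}^ta_s(a_s-a_{s+1})=\frac12\sum_{s=0}^t(a_s-a_{s+1})^2-\frac{a_{t+1}^2}2\\&\le\frac12\|G(\xi)\|^2=G(\xi)^TX(\xi).\end{aligned}$$

The same upper bound holds with the origin in place of $X(\xi')$. Thus $G(\xi)$ is an outer normal of $Z_j$ at $X(\xi)$ of norm at most 1, and hence a subgradient of $f_j$ there. Since $j$ and $X(\xi)$ determine $\xi$, we may select $g_j(X(\xi))=G(\xi)$.

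Start at $X(\xi)$ for a history $\xi$ at $w_0$. For every successor $j'$ of $\xi_0$,

$$X(\xi)-G(\xi)=X(j',\xi_0,\dots,\xi_{m-1}).$$

By induction, each $x_l$ equals $X(\xi)$ for a history at $w_l$. At most $m3^{m+1}\le N/2$ nodes can be reached from $\xi_1,\dots,\xi_m$ within $m$ steps. For every other node $j$, the vector $x_l$ is orthogonal to $Z_j$, so $f_j(x_l)=\|x_l\|\ge m/4$. Therefore $f(x_l)\ge Nm/8$. ∎

*Remark:* Theorems 1 and 2a) prove (1.3). The best constant has order $N\Lambda$ on $h$-minor-free graphs with $h$ fixed, and order $N\Lambda\ln N$ on the graphs of Theorem 2b). In both cases $K_{\mathcal G}$ has the correct order.

## 4. Comparison with Existing Bounds for Incremental Subgradient Algorithms

Let $t_{\rm mix}$ be the first $t$ at which every row of $P^t$ is within total variation distance $1/4$ of the uniform law.

**PROPOSITION 1.** *Let $P$ be irreducible and doubly stochastic.*

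*a) $K_{\mathcal G}\le\min_i\mathbb E[R_i^2]\le K$.*

*b) If $P$ is symmetric, then $K_{\mathcal G}\le30Nt_{\rm mix}$.*

*c) If every node has a loop, then $K_{\mathcal G}\le6N^2$.*

*Proof.* a) With probability $\varepsilon$, take an excursion of $MC$ from $i$. Otherwise take the walk of length zero at $i$. The legs are independent and $\mathbb E[R_i]=N$, so the cost is $\mathbb E[R_i^2]+2\varepsilon N^2$. Let $\varepsilon\to0$.

b) For $t=t_{\rm mix}$, symmetry and the Cauchy–Schwarz inequality give

$$[P^{2t}]_{ij}\ge\frac1N\Big(\sum_v\min\{[P^t]_{iv},[P^t]_{jv}\}\Big)^2\ge\frac1{4N}.$$

Run $MC$ from the uniform law in blocks of $2t$ steps. After a block from $i$ to $j$, stop with probability $1/(4N[P^{2t}]_{ij})$. The first node, the last node, and the number of blocks are then independent. The last node is uniform, and the number of blocks is geometric with mean 4 and second moment 28. Each block, given that it takes place, starts from the uniform law. This is therefore a routing, and its cost is $N(112t^2+128t^2)/(8t)=30Nt$.

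c) Take a shortest path between two independent uniform nodes, and let $b_v\le1$ be its expected number of departures from $v$. If it ends at $v$, append a random number of loops, at most $N$ and with mean $N(1-b_v)$. Every node now has one expected departure, and the length is at most $2N$. Apply (2.2). ∎

Part b) covers the Metropolis–Hastings chain used in [9]. Part c) bears on the comparison made there with the cyclic method, whose constant is $N^2$. With loops, and under Assumption 2, the limit inferior bound of the MISM is within a factor 6 of the cyclic one on every network.

The gain can be arbitrarily large on a fixed graph. If all loops are present, replacing $P$ by $(1-\varepsilon)I+\varepsilon P$ leaves $K_{\mathcal G}$ unchanged, while $K$ and $t_{\rm mix}$ diverge as $\varepsilon\to0$. Table 4.1 shows that there is also a polynomial gain for standard chains.

**TABLE 4.1.** *Order of the constant multiplying $\alpha C^2$, for the lazy simple random walk. The logarithmic factor in [6] is omitted.*

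| Network | $K$, from [9] | $Nt_{\rm mix}$, from [6] | $K_{\mathcal G}$ (optimal order) |
|---|---|---|---|
| Ring | $N^3$ | $N^3$ | $N^2$ |
| Two-dimensional torus | $N^2\log N$ | $N^2$ | $N^{3/2}$ |
| Torus of fixed dimension $d\ge3$ | $N^2$ | $N^{1+2/d}$ | $N^{1+1/d}$ |

The orders of $K$ and $Nt_{\rm mix}$ follow from standard hitting and mixing time estimates [13], since $\mathbb E[R_i^2]=N(1+2T_i)$, where $T_i$ is the mean hitting time of $i$ from the uniform law.

For the last column, let the torus have side $m$, so that $N=m^d$. Choose a uniform start and an independent uniform displacement, and follow a translate of a fixed shortest path for that displacement. By translation invariance this is a routing, and its cost is at most $3Ndm$.

Conversely, a slab $S$ of $\lfloor m/2\rfloor m^{d-1}\ge N/3$ nodes has $Q(\partial S)\le2m^{d-1}$ for every $Q\in\mathcal Q$. The Cauchy–Schwarz inequality gives $N\Lambda\ge|S|^2/(2m^{d-1})$, so $\Lambda\ge m/18$. By (1.3), the order $Nm$ is optimal.

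For a routed walk, the gain carries over to the number of iterations. Given a target accuracy $\epsilon$, take $\alpha=\epsilon/(C^2K')$ and $\delta=\epsilon/2$ in Theorem 1b). This yields

$$\mathbb E[\tau]\le K'NC^2\epsilon^{-2}\operatorname{dist}_{\mathcal X^*}(x_0)^2,$$

which is the estimate of [9] with $K$ replaced by a cost $K'$ arbitrarily close to $K_{\mathcal G}$.

## 5. Conclusions

Under Assumptions 1 and 2, the worst-case limit inferior of the error of the MISM is determined by the bottlenecks of its transition graph, up to a logarithmic factor. This holds for every choice of transition probabilities, and no other walk on the same graph can improve the order by more than that factor. The bound is tight up to constants for undirected graphs excluding a fixed minor, for tori of fixed dimension, and for the oriented expanders of Theorem 2b).

We have not determined whether $K_{\mathcal G}$ is optimal up to a constant on every graph, or whether Assumption 2 can be dropped. The time that the unmodified chain needs to reach the improved accuracy also remains to be quantified sharply.
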